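\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\widehat{\mu}}

\begin{document}

\title{\textbf{Sharp asymptotics for the maximum number of minimal codewords of binary codes with distance at least three and logarithmic redundancy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We determine, up to a factor $1+o(1)$, the maximum number of minimal codewords of a binary linear code of length $n$, minimum distance at least $3$, and redundancy $t=O(\log n)$. Let $Q=\prod_{i\ge 1}(1-2^{-i})$. For even $t$ the maximum is asymptotic to $Q\,2^{-t}\binom{n}{t+1}$. For odd $t$ it is larger by the factor $1+\min\{1,2^t/n-1\}^{t+1}$, which equals $2$ if $n\le 2^{t-1}$. We also find the asymptotic maximum, as $t\to\infty$, when each column of a parity-check matrix may occur up to $2^{-\eps t}n$ times for a fixed $0<\eps<1$. Among codes of distance at least $3$, the primitive BCH codes of fixed designed distance and even redundancy are asymptotically optimal, and the extended Hamming code of large odd redundancy is the unique optimal code of its length and dimension.
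\end{abstract}

\section{Introduction}
A nonzero codeword of a linear code is minimal if no nonzero codeword has a strictly smaller support with respect to inclusion. The supports of these codewords are the circuits of the matroid represented by a parity-check matrix. Minimal codewords form a test set for minimum distance decoding \cite{AB,Hwang}, and they describe the access structures of linear secret sharing schemes \cite{Massey}. In both applications their number is a natural measure of complexity.

The question of how many minimal codewords a binary code of length $n$ and redundancy $t$ can have was studied in \cite{Maxmin,Maxmin2,dCK}. For codes of high rate, dela Cruz and Kurz \cite{dCK} reduced the leading term to the problem of maximizing the number of projective bases in a multiset of vectors of $\F_2^t$, and they solved the case $t=2$. If $t$ is large and $n$ is much larger than $t$, then the upper bounds of \cite{dCK,DSL} and the random coding bound of \cite{AB} differ by a factor of order $2^t$.

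Here we find the asymptotic value of the maximum for codes of minimum distance at least $3$ and redundancy $t=O(\log n)$. This is the range of redundancies of good codes that correct a fixed number of errors. The answer depends on the parity of $t$ (Theorem~\ref{thm_main}). For even $t$ the random coding bound is asymptotically exact, including its constant. For odd $t$ and $n\le 2^{t-1}$ the maximum is twice as large. The upper bound uses only that no column of a parity-check matrix occurs more than $2^{-\eps t}n$ times, where $\eps>0$ is fixed. Under this restriction it therefore solves the optimization problem of \cite{dCK} asymptotically as $t\to\infty$ (Theorem~\ref{thm_diffuse}). We also give explicit asymptotically optimal codes (Corollary~\ref{cor_bch}), and we determine the exact maximum for distance at least $3$, length $2^{t-1}$, and large odd $t$ (Theorem~\ref{thm_exact}). Codes with more heavily repeated columns are not covered, so the maximum over all linear codes is not determined here.

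The proof of the upper bound has two parts. In Section~\ref{sec_sums} we show that $t+1$ random columns sum to zero and almost span $\F_2^t$, in a suitable sense, with probability at most about $2^{-t}$ for even $t$ and $2\cdot 2^{-t}$ for odd $t$. In Section~\ref{sec_bases} we show that at most a proportion of about $0.2888$ of this probability comes from minimal codewords.

\section{Preliminaries}

All codes are binary and linear. Let $C$ be an $[n,k]$ code with redundancy $t=n-k$. By the \emph{columns} of $C$ we mean the columns of a $t\times n$ parity-check matrix. They span $V=\F_2^t$. A codeword is minimal iff the columns on its support form a circuit, i.e., they sum to zero and satisfy no other nontrivial linear relation. Hence its weight is at most $t+1$. A circuit of size $t+1$ is a \emph{projective base} of $V$. The minimum distance of $C$ is at least $3$ iff the columns are nonzero and distinct, which forces $n<2^t$.

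Let $M(C)$ be the number of minimal codewords of $C$. We write $M_2(n,k)$ for its maximum over all $[n,k]$ codes and $M_2(n,k,3)$ for its maximum over those of minimum distance at least $3$. Put
$$
  Q_b=\prod_{i=1}^b(1-2^{-i}),\qquad Q=\lim_{b\to\infty}Q_b=0.288788\ldots,\qquad
  \kappa_t=\begin{cases}1&\text{if $t$ is even,}\\ 2&\text{if $t$ is odd.}\end{cases}
$$
Thus $Q_b$ is the proportion of invertible matrices in $\F_2^{b\times b}$. The binary entropy function is denoted by $h$.

Throughout, $0<\eps<1$ is fixed and $t\to\infty$. Unless stated otherwise, error terms may depend on $\eps$ and on other parameters declared to be fixed, but not on $n$ or on the code or measure under consideration.

\begin{definition}
  A probability measure $\mu$ on $V$ is $\eps$-diffuse if $\mu(x)\le 2^{-\eps t}$ for all $x\in V$. The column measure of a code is the distribution of a uniformly chosen column. A code is $\eps$-diffuse if its column measure is.
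\end{definition}

An $\eps$-diffuse code has length $n\ge 2^{\eps t}$. Every code of such a length and of minimum distance at least $3$ is $\eps$-diffuse.

We recall the known bounds for $n\ge 2^{\eps t}$. The random coding bound of Ashikhmin and Barg \cite{AB} and the matroid bound \cite{DSL} give
$$
  (Q+o(1))\,2^{-t}\binom{n}{t+1}\le M_2(n,n-t)\le\binom{n}{t+1}.
$$
For fixed $t$, the leading coefficient of the upper bound was improved in \cite{dCK} by a factor that tends to $1$ as $t$ grows. If the columns are distinct, then every basis among them lies in at most one projective base among them; see \cite{Fu} for further comparisons of circuits and bases. Moreover, the probability that independent samples form a basis is largest for the uniform distribution on the nonzero vectors \cite{Kov}. Together these facts bound the number of projective bases by $(Q+o(1))\,n^{-1}\binom{n}{t+1}$. We will see that this is too large by a factor of order $2^t/n$.

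It was conjectured in \cite{dCK} that $M_2(n,n-t)\sim (n/(t+1))^{t+1}$ for fixed $t$. Known counts already exclude this for some $t$. The $[16,11]$ extended Hamming code has $448$ minimal codewords of weight $6$, and repeating its columns gives $448(n/16)^6>(n/6)^6$ of them. So a different answer has to be expected.

We use Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. We also use the sunflower lemma \cite{ER}: a sufficiently large family of distinct sets of size at most $w$ has any prescribed number of members whose pairwise intersections all coincide. Our last tool is the Balog--Szemer\'edi theorem \cite{BS,Gowers} combined with Ruzsa's theorem on sets of small doubling in groups of bounded exponent \cite{Ruzsa}.

\begin{theorem}[\cite{BS,Gowers,Ruzsa}]
  \label{thm_bsr}
  For every $\gamma>0$ there is a constant $K$ with the following property. Let $R$ be a subset of an $\F_2$-vector space with $|R|\le N$ in which $r_1+r_2=r_3+r_4$ has at least $\gamma N^3$ solutions. Then some $R'\subseteq R$ satisfies $|R'|\ge N/K$ and $|\langle R'\rangle|\le KN$.
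\end{theorem}

\section{Relations between minimal codewords and sums of random columns}
\label{sec_sums}

Let $\mu$ be a probability measure on $V$. For a linear form $\chi\in V^*$ put
$$
  \beta(\chi)=\mu\{x\,:\,\chi(x)=1\},\qquad \hm(\chi)=\sum_{x\in V}(-1)^{\chi(x)}\mu(x)=1-2\beta(\chi).
$$
For a column measure, $\beta(\chi)$ is the relative weight of the dual codeword given by $\chi$.

\begin{definition}
  Let $X=(X_1,\dots,X_{t+1})$ consist of independent samples from $\mu$, and let $X^\perp\le V^*$ be the space of forms vanishing on all $X_i$. By $\cZ$ we denote the event $X_1+\dots+X_{t+1}=0$, and by $\cZ_L$ the event that $\cZ$ holds and $\dim X^\perp\le L$. We set $F(\mu)=\PP(\cZ_0)$, the probability that $X$ is a projective base.
\end{definition}

\begin{lemma}
  \label{lemma_reduction}
  If $C$ is an $[n,n-t]$ code with $n\ge 2^{\eps t}$ and column measure $\mu$, then
  $$
    M(C)=\left(2^tF(\mu)+o(1)\right)2^{-t}\binom{n}{t+1}.
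  $$
  The same formula holds for the number of minimal codewords of weight $t+1$.
\end{lemma}
\begin{proof}
  If $2j$ columns contain a circuit of size $j$, then they have rank at least $j-1$ and so support at most $2^{j+1}$ codewords. Averaging over all sets of $2j$ coordinates shows that the number of minimal codewords of weight $j\le t+1$ is at most
  $$
    \binom{n}{j}\,2^{j+1}\Big/\binom{2j}{j}\le 4\sqrt{j}\,2^{-j}\binom{n}{j}.
  $$
  The sum over $j\le t$ is $O(t^{3/2}/n)\,2^{-t}\binom{n}{t+1}$. The number of minimal codewords of weight $t+1$ equals $F(\mu)n^{t+1}/(t+1)!=(1+O(t^2/n))F(\mu)\binom{n}{t+1}$. Finally, the case $j=t+1$ above gives $2^tF(\mu)=O(\sqrt t)$.
\end{proof}

To bound probabilities of zero sums we use symmetrization. Let $X'=(X'_1,\dots,X'_t)$ consist of further independent samples from $\mu$, and put
$$
  \Gamma=\{\chi\in V^*\,:\,\chi(X_i)=\chi(X'_i)\text{ for }1\le i\le t\},\qquad
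  W=\sum_{\chi\in\Gamma}(-1)^{\chi(X_1+\dots+X_t)}\,\hm(\chi).
$$
Both depend only on the unordered pairs $\{X_i,X'_i\}$, $1\le i\le t$.

\begin{lemma}
  \label{lemma_swap}
  If an event $\mathcal{E}$ depends only on these unordered pairs and $W\le w$ on $\mathcal{E}$, then $\PP(\cZ\cap\mathcal{E})\le w\,2^{-t}\,\PP(\mathcal{E})$.
\end{lemma}
\begin{proof}
  Exchange $X_i$ and $X'_i$ with probability $1/2$, independently for each $i\le t$. This changes neither the joint distribution nor $\mathcal{E}$. The indicator of $\cZ$ is $2^{-t}\sum_\chi(-1)^{\chi(X_1+\dots+X_{t+1})}$. Averaging over the exchanges removes the terms with $\chi\notin\Gamma$, and averaging over $X_{t+1}$ then gives $2^{-t}W$.
\end{proof}

We next show that $W$ is usually bounded for every fixed outcome $X$ in $\cZ_L$. The symbol $\PP'$ refers to the choice of $X'$ alone.

\begin{lemma}
  \label{lemma_first_moment}
  There is a constant $K_0=K_0(\eps)$ such that the following holds for all $\eps$-diffuse $\mu$, all $L\le t/2$, all outcomes $X$ in $\cZ_L$, and all $\lambda\ge1$:
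  $$
    \sum_{\chi\in V^*}|\hm(\chi)|\,\PP'(\chi\in\Gamma)\le K_02^L,
  $$
  and the forms with $\lambda/t\le\beta(\chi)\le 1-\lambda/t$ contribute at most $K_02^L\lambda^{-1/2}$ to this sum.
\end{lemma}
\begin{proof}
  Choose $I\subseteq\{1,\dots,t\}$ such that $(X_i)_{i\in I}$ is a basis of $\langle X\rangle$, and put $r=|I|\ge t-L$. Let $J(\chi)=\{i\in I:\chi(X_i)=1\}$. If $|J(\chi)|=j$ and $\beta=\beta(\chi)$, then
  $$
    \binom{r}{j}\,\PP'(\chi\in\Gamma)\le\binom{r}{j}\beta^j(1-\beta)^{r-j}.
  $$
  The right-hand side is a point probability of a binomial distribution, so it is at most $1$. If $\lambda/t\le\beta\le1-\lambda/t$, then that distribution has variance at least $\lambda/4$, and its point probabilities are at most an absolute constant times $\lambda^{-1/2}$. It therefore suffices to show that the numbers
  $$
    T_j=\binom{r}{j}^{-1}\sum_{\chi\,:\,|J(\chi)|=j}|\hm(\chi)|
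  $$
  sum to at most $2^L$ times a constant depending on $\eps$.

  Let $\chi$ be uniform among the $2^{t-r}\binom rj$ forms with $|J(\chi)|=j$, and let $y$ be the sum of two new independent samples from $\mu$. By the Cauchy--Schwarz inequality,
  $$
    \left(2^{-L}T_j\right)^2\le\EE_\chi\,\hm(\chi)^2=\EE_y\,\EE_\chi(-1)^{\chi(y)}.
  $$
  The inner expectation vanishes if $y\notin\langle X\rangle$. Otherwise $y=\sum_{i\in N}X_i$ for a unique $N\subseteq I$, and it equals $\EE(-1)^{|N\cap J|}$ for a uniform $j$-subset $J$ of $I$. Choose $\tau<1/2$ with $h(\tau)=\eps/2$. Since $y$ takes each value with probability at most $2^{-\eps t}$, the sets $N$ with $|N|\notin[\tau r,(1-\tau)r]$ have total probability at most $2^{1-\eps t/2}$.

  Consider any other $N$, and put $j'=\min\{j,r-j\}$. Replacing $J$ by its complement changes at most the sign of the expectation, so we may take $|J|=j'$. Generate $J$ by drawing $j'$ disjoint random pairs from $I$ and choosing a random element of each pair. If some pair has exactly one element in $N$, then the expectation over the second choice is zero. While at most $\tau r/2$ elements have been drawn, the next pair has this property with probability at least $\tau/2$. This applies to the first $\lceil\tau j'/2\rceil$ pairs. Hence
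  $$
    2^{-L}T_j\le(1-\tau/2)^{\tau j'/4}+2^{1-\eps t/4},
  $$
  and the sum over $0\le j\le r$ is bounded in terms of $\eps$.
\end{proof}

\begin{corollary}
  \label{cor_crude}
  Let $\mu$ be $\eps$-diffuse and $L\le t/2$. Then $\PP(\cZ_L)\le 4K_02^{L-t}$ and
  $$
    2^tF(\mu)\le 4K_0\,\PP(\text{$2t$ independent samples from $\mu$ span $V$}).
  $$
\end{corollary}
\begin{proof}
  By Markov's inequality, $\PP'(W\le 2K_02^L)\ge1/2$ for every outcome $X$ in $\cZ_L$. Apply Lemma~\ref{lemma_swap} to the event $W\le2K_02^L$. For the second bound take $L=0$ and add to this event the condition that $X_1,\dots,X_t,X'_1,\dots,X'_t$ span $V$, which holds on $\cZ_0$.
\end{proof}

To get the right constant we have to deal with dual codewords of very small weight.

\begin{lemma}
  \label{lemma_light}
  Fix $\lambda,\eta>0$. There is a constant $N$ such that the following holds for large $t$. If at least $N$ forms satisfy $\beta(\chi)\le\lambda/t$, then $2t$ independent samples from $\mu$ span $V$ with probability at most $\eta$.
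\end{lemma}
\begin{proof}
  Draw $4t$ samples and then keep a uniformly chosen set of $2t$ of them. Call the set of indices of the samples on which a form is nonzero its support. Fix $N$ forms as in the statement. Their supports have expected total size at most $4\lambda N$. So, with probability at least $1-\eta/2$, at least $N/2$ of the supports have size at most $w=16\lambda/\eta$.

  Suppose that this happens and that the $4t$ samples span $V$. Then different forms have different supports. Choose $p$ with $(1-4^{-w})^p\le\eta/4$. If $N$ is large enough, then $2p$ of the small supports form a sunflower. Adding the corresponding forms in pairs gives $p$ nonzero forms with disjoint supports of size at most $2w$. The kept samples can span $V$ only if they meet all these supports. This has probability at most $(1-4^{-w})^p+o(1)\le\eta/2$.
\end{proof}

\begin{proposition}
  \label{prop_sums}
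  Fix $L$ and $0<\eta<1$, and let $t$ be large. If $\mu$ is $\eps$-diffuse and $2^tF(\mu)\ge\eta$, then there is a set $\Lambda$ of $O(1)$ nonzero forms such that
  $$
    \PP\left(\cZ_L\text{ and }X^\perp\cap\Lambda=\emptyset\right)\le\frac{\kappa_t+\eta}{1-\eta}\,2^{-t}.
  $$
\end{proposition}
\begin{proof}
  Fix $\lambda\ge1$ with $K_02^L\lambda^{-1/2}\le\eta^2/2$, and let $\Lambda$ be the set of nonzero forms with $\beta(\chi)\le2\lambda/t$. Corollary~\ref{cor_crude} and Lemma~\ref{lemma_light} give $|\Lambda|=O(1)$. Call $\chi$ heavy if $\beta(\chi)>1-\lambda/t$. The sum of two different heavy forms lies in $\Lambda$, so there are $O(1)$ heavy forms.

  Fix an outcome $X$ in $\cZ_L$ with $X^\perp\cap\Lambda=\emptyset$, and consider the terms of $W$. The zero form contributes $1$. Call a heavy form special if it equals $1$ on all of $X_1,\dots,X_t$. There is at most one special form, since the sum of two would lie in $X^\perp\cap\Lambda$. If it belongs to $\Gamma$, then it contributes $(-1)^t\hm(\chi)$. As $\hm(\chi)<0$, this is at most $\kappa_t-1$.

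  Every other heavy form vanishes on some $X_i$ with $i\le t$, and every nonzero form with $\beta(\chi)<\lambda/t$ equals $1$ on some such $X_i$. Each of these $O(1)$ forms lies in $\Gamma$ with probability at most $\lambda/t$. Lemma~\ref{lemma_first_moment} covers all remaining forms. So the absolute values of the terms other than the zero form and the special form have expected sum at most $\eta^2/2+O(1/t)\le\eta^2$. Markov's inequality gives $\PP'(W\le\kappa_t+\eta)\ge1-\eta$. Now apply Lemma~\ref{lemma_swap} to the event $W\le\kappa_t+\eta$.
\end{proof}

\section{The proportion of projective bases among zero sums}
\label{sec_bases}

The conditioning on $\cZ$ has exponentially small probability, so bounds for the rank of independent samples do not apply directly. We will find a linear number of samples that have bounded density modulo the span of the others. Such samples retain enough randomness after the conditioning. Put $U_j=\langle X_1,\dots,X_j\rangle$.

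\begin{lemma}
  \label{lemma_dense}
  There is a constant $K=K(\eps)\ge 1$ with the following property. For every $\eps$-diffuse $\mu$ one can assign to each subspace $U\le V$ a family $\cS(U)$ of at most $K$ sets such that:
  \begin{enumerate}
    \item[(i)] Each $S\in\cS(U)$ is a union of cosets of $U$ with $\mu(S)\ge1/K$, and $\mu(x+U)\le K|U|/|\langle S\rangle|$ for all $x\in S$.
    \item[(ii)] Outside an event of probability at most $4^{-t}$, if $X_1,\dots,X_t$ is a basis of $V$, then $X_{j+1}\in\bigcup\cS(U_j)$ for at least $\eps t/4$ indices $0\le j<t$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Choose $c<1/2$ with $h(c)=\eps/4$, and put $\delta=2^{-1-12/\eps}$ and $\rho=\eps\delta/4$.

  \emph{Construction of $\cS(U)$.} Let $\nu$ be the image of $\mu$ in $V/U$. Let $\alpha=\alpha(U)$ be the largest number such that the elements of $V/U$ of mass at least $\alpha$ have total mass at least $\delta$. Those of mass greater than $\alpha$ then have total mass less than $\delta$. Call a pair $(x,r)$ of elements of $V/U$ balanced if
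  $$
    \nu(x)\ge c\alpha\qquad\text{and}\qquad\nu(x+r)\ge c\max\{\alpha,\nu(x)\}.
  $$
  Call $r$ popular if $\nu(r)\le\alpha$ and the $x$ for which $(x,r)$ is balanced have total mass at least $\rho$. A given $x$ is the first entry of at most $1/(c\max\{\alpha,\nu(x)\})$ balanced pairs. Hence there are at most $N=1/(c\rho\alpha)$ popular elements.

  Let $R$ be any set of popular elements with $\nu(R)\ge\delta$. Remove from $R$ the elements of mass less than $\delta/(2N)$. The remaining set, again called $R$, has mass at least $\delta/2$, so $|R|\ge\delta/(2\alpha)$. Put $K_1=4/(c\rho\delta)$. If $\nu(x)>K_1\alpha$, then $(x,r)$ is balanced for at most $\rho\delta/(4\alpha)\le\rho|R|/2$ elements $r$. On the other hand, the sum of $\nu(x)$ over all balanced pairs with $r\in R$ is at least $\rho|R|$. Thus at least
  $$
    T=\frac{\rho|R|}{2K_1\alpha}\ge\frac{\rho\delta}{4K_1\alpha^2}
  $$
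  balanced pairs have $r\in R$.

  For each of these pairs, $x$ and $x+r$ lie in $A=\{z:\nu(z)\ge c\alpha\}$, and $|A|\le N$. Let $n_A(y)$ and $n_R(y)$ count the representations of $y$ as an ordered sum of two elements of $A$ and of $R$, respectively. The Cauchy--Schwarz inequality gives $\sum_y n_A(y)n_R(y)\ge T^2/N$. Since $\sum_yn_A(y)^2\le N^3$, a second application gives $\sum_yn_R(y)^2\ge T^4/N^5\ge\gamma N^3$ with $\gamma=\gamma(\eps)>0$. By Theorem~\ref{thm_bsr} there are a constant $K_2=K_2(\eps)$ and a set $R'\subseteq R$ with $|R'|\ge N/K_2$ and $|\langle R'\rangle|\le K_2N$. So, for a suitable $K=K(\eps)$,
  $$
    \nu(R')\ge1/K\qquad\text{and}\qquad\nu(r)\le\alpha\le K/|\langle R'\rangle|\quad\text{for }r\in R'.
  $$
  Starting with all popular elements, remove such sets $R'$ until mass less than $\delta$ is left. Let $\cS(U)$ consist of their preimages in $V$. There are at most $K$ of them, and (i) holds.

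  Call a vector exceptional for $U$ if its coset has mass greater than $\alpha(U)$, or if its coset is popular and was not removed. The exceptional vectors have total mass at most $2\delta$. Therefore the probability that $X_{j+1}$ is exceptional for $U_j$ for at least $\eps t/4$ indices $0\le j<t$ is at most $2^t(2\delta)^{\eps t/4}=4^{-t}$.

  \emph{Proof of (ii).} Define
  $$
    \Phi(U)=\min_w\sum_{x\,:\,\mu(x)>0}\mu(x)\,w(x)\log_2\frac{1}{\mu(x+U)},
  $$
  where $w$ runs over the functions with $0\le w\le1/\delta$ and $\sum_x\mu(x)w(x)=1$. We have $\Phi(\{0\})\ge\eps t$ and $\Phi(V)=0$. The minimum is attained by putting as much weight as possible on the heaviest cosets. So there is an optimal $w$ that is constant on cosets of $U$ and vanishes on those of mass less than $\alpha(U)$.

  Let $r\notin U$ and $U'=U+\langle r\rangle$, and take such an optimal $w$ for $U'$. A coset $D$ of $U'$ of positive mass consists of two cosets of $U$, with masses $p_D\,\mu(D)$ and $(1-p_D)\mu(D)$. Using $w$ also for $U$, we get
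  $$
    \Phi(U)-\Phi(U')\le\sum_D\mu(D)\,w(D)\,h(p_D)\le1.
  $$
  Suppose that $\Phi(U)-\Phi(U')\ge\eps/2$. Then the cosets $D$ with $w(D)>0$ and $c\le p_D\le1-c$ satisfy $\sum\mu(D)w(D)\ge\eps/4$, so their total mass is at least $\rho$. Each of them has $\mu(D)\ge\alpha(U')\ge\alpha(U)$. Hence both of its halves form a balanced pair with $r+U$. It follows that $r+U$ is popular or has mass greater than $\alpha(U)$. In other words, $r$ lies in $\bigcup\cS(U)$ or is exceptional for $U$.

  If $X_1,\dots,X_t$ is a basis, then the $t$ differences $\Phi(U_j)-\Phi(U_{j+1})$ are at most $1$ and sum to at least $\eps t$. So at least $\eps t/2$ of them are at least $\eps/2$. Together with the bound on exceptional samples this proves (ii).
\end{proof}

The constant $Q$ enters through the next lemma. Its proof uses a linear version of the density-restoring partition of G\"o\"os, Pitassi, and Watson \cite{GPW}. It also uses Lindsey's lemma as in Chor and Goldreich \cite{CG}: if $y,z\in\F_2^m$ are independent and each takes every value with probability at most $2^{-b}$, then
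\begin{equation}
  \left|\EE(-1)^{y\cdot z}\right|\le2^{m/2-b}.\label{eq_lindsey}
\end{equation}
A random element of a finite set $\Omega$ has \emph{density at most} $\Delta$ if it takes every value with probability at most $\Delta/|\Omega|$.

\begin{lemma}
  \label{lemma_matrix}
  Fix positive integers $D$ and $L>2p$, where $p=10(D+2)$. Let $A\in\F_2^{L\times d}$ and $B\in\F_2^{(d-L)\times d}$ be independent random matrices of density at most $2^{Dd}$, where $B$ always has full row rank. Put $\mathcal{N}=\ker A\cap\ker B$. If $\Lambda\subseteq\F_2^d\setminus\{0\}$ and $|\Lambda|\le2^{d/2}$, then, uniformly as $d\to\infty$,
  $$
    \PP(\mathcal{N}=\{0\})\le Q_{L-2p}\,\PP(\mathcal{N}\cap\Lambda=\emptyset)+o(1).
  $$
\end{lemma}
\begin{proof}
  Let the columns of $\Psi\in\F_2^{d\times L}$ be a uniformly chosen ordered basis of $\ker B$, and put $G=A\Psi$. Then $\mathcal{N}=\Psi\ker G$. If $B$ were uniform among the matrices of full rank, then so would be $\Psi$. Hence $\Psi$ has density at most $2^{Dd}/Q\le2^{(D+1)d}$.

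  We partition the values of $A$. While the set of unassigned values has probability at least $2^{-d}$, condition on it; the density is then at most $2^{(D+2)d}$. Choose a subspace $P\le\F_2^L$ of largest dimension such that $(yA)_{y\in P}$ takes some value with conditional probability at least $2^{-0.9d\dim P}$. The unassigned matrices with this value form the next part. The density bound gives $2^{-0.9d\dim P}\le2^{(D+2)d-d\dim P}$, so $\dim P\le p$. Let $y_1,\dots,y_r$ be independent modulo $P$. By the maximality of $P$, within this part the tuple $(y_1A,\dots,y_rA)$ takes each value with probability at most $2^{-0.9dr}$. We partition the values of $\Psi$ in the same way, using combinations $\Psi z$ of its columns.

  Fix one part of each partition, with subspaces $P$ and $P'$ of dimensions $a$ and $a'$. After changes of basis in $\F_2^L$, these are spanned by the first $a$ and the first $a'$ unit vectors. The first $a'$ columns of $G$ now depend on $A$ alone, and its first $a$ rows depend on $\Psi$ alone. Subdivide the two parts according to these columns and rows, and discard the subparts of conditional probability less than $2^{-0.1d}$. The total probability of everything unassigned or discarded is $o(1)$. So it suffices to prove the lemma conditionally on a pair of remaining subparts. There $A$ and $\Psi$ are independent, the first $a$ rows and $a'$ columns of $G$ are constant, and the above bounds hold with $2^{-0.8dr}$ in place of $2^{-0.9dr}$.

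  Every nonzero linear form in the other entries of $G$ can be written as $\sum_{i=1}^r(y_iA)(\Psi z_i)$ with $r\ge1$, the $y_i$ independent modulo $P$, and the $z_i$ independent modulo $P'$. By (\ref{eq_lindsey}) its bias is at most $2^{-0.3dr}$. As $L$ is fixed, the lower right $(L-a)\times(L-a')$ block of $G$ has total variation distance $o(1)$ from a uniform block.

  Suppose that this block is exactly uniform, and put $b=L-a-a'$. By fixed operations on the last $L-a'$ columns, we may assume that the last $b$ columns have zeros in the first $a$ rows. Condition on the other $L-b$ columns, which we may assume to be linearly independent. Modulo their span, the last $b$ columns are independent uniform elements of one subspace of a $b$-dimensional space. They form a basis with probability $0$ or $Q_b$. This shows $\PP(\mathcal{N}=\{0\})\le Q_{L-2p}+o(1)$.

  If $G$ is never invertible, there is nothing to prove. Otherwise, for $z\in P'\setminus\{0\}$ the constant vector $Gz$ is nonzero. For $z\notin P'$ we have $\PP(\Psi z\in\Lambda)\le2^{-0.3d}$. Hence $\PP(\mathcal{N}\cap\Lambda=\emptyset)=1-o(1)$, which completes the proof.
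\end{proof}

\begin{proposition}
  \label{prop_bases}
  For every fixed $\eta>0$ there is an integer $L=L(\eps,\eta)$ such that
  $$
    F(\mu)\le(Q+\eta)\,\PP\left(\cZ_L\text{ and }X^\perp\cap\Lambda=\emptyset\right)+o(2^{-t})
  $$
  for all $\eps$-diffuse $\mu$ and all sets $\Lambda$ of at most $t$ nonzero forms.
\end{proposition}
\begin{proof}
  Take $K$ and $\cS$ from Lemma~\ref{lemma_dense}. Put $\ell=\lfloor\eps t/20\rfloor$ and $d=\lfloor\eps\ell/(20K)\rfloor-1$, so that $d=\Theta(t)$. Split the last $2\ell$ indices of $\{1,\dots,t+1\}$ into two sets $I_1$ and $I_2$ of size $\ell$.

  \emph{Step 1: choosing $d+1$ samples.} A candidate is a pair $(j,S)$ with $0\le j\le t+1-2\ell$ and $S\in\cS(U_j)$. If there is a candidate, select one for which $S$ contains the most samples with index in $I_1$, breaking ties by a fixed order. The selection does not depend on the samples with index in $I_2$. Let $\mathcal{G}$ be the event that a candidate exists and the selected set $S$ contains at least $d+1$ samples with index in $I_2$. We claim that
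  \begin{equation}
    \PP(\cZ_0\setminus\mathcal{G})=o(2^{-t}).\label{eq_good}
  \end{equation}

  Condition on $X$ being an ordering of a given projective base. This ordering is uniformly distributed. Let $f_j$ be the proportion of $X_{j+1},\dots,X_{t+1}$ lying in $\bigcup\cS(U_j)$. Then $f_j$ is the probability of $X_{j+1}\in\bigcup\cS(U_j)$ given $X_1,\dots,X_j$. So the number of indices $0\le j<t$ with $X_{j+1}\in\bigcup\cS(U_j)$ differs from $\sum_{j<t}f_j$ by a martingale of variance at most $t$. With probability $1-o(1)$ this difference is at most $\eps t/20$.

  Moreover, given $X_1,\dots,X_j$, each of $I_1$ and $I_2$ receives a uniformly chosen $\ell$-subset of the remaining samples. There are $O(t)$ candidates. By Hoeffding's inequality, the following holds with probability $1-o(1)$ for all candidates $(j,S)$ at once. The proportion of samples lying in $S$, both within $I_1$ and within $I_2$, differs by at most $\eps/(100K)$ from that among $X_{j+1},\dots,X_{t+1}$.

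  Suppose that these two statements and the conclusion of Lemma~\ref{lemma_dense}(ii) hold. Then $\sum_{j<t}f_j\ge\eps t/5$. The indices $j>t+1-2\ell$ contribute at most $\eps t/10$, so $f_j\ge\eps/10$ for some $j\le t+1-2\ell$. Thus the set of some candidate contains a proportion at least $\eps/(10K)$ of the later samples. The selected set therefore contains a proportion at least $9\eps/(100K)$ within $I_1$, and at least $7\eps/(100K)$ within $I_2$. So $\mathcal{G}$ holds. We conclude that $\PP(\cZ_0\setminus\mathcal{G})\le4^{-t}+o(1)F(\mu)$, and (\ref{eq_good}) follows from Corollary~\ref{cor_crude}.

  \emph{Step 2: passing to a quotient.} On $\mathcal{G}$, let $J$ be the set of the first $d+1$ indices $i\in I_2$ with $X_i\in S$. Partition $\mathcal{G}$ into cells according to $J$ and the values of all $X_i$ with $i\notin J$. A cell determines the selected candidate $(j,S)$. Within the cell, the samples with index in $J$ are independent samples from $\mu$ conditioned on $S$. Call them $Y_0,\dots,Y_d$.

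  Consider a cell that meets $\cZ_0$. Let $U$ be the span and $v$ the sum of the fixed samples. These samples are linearly independent, so $\dim V/U=d$. We also have $U_j\le U$ and $\langle S\rangle+U=V$. By Lemma~\ref{lemma_dense}(i), every $x\in V$ satisfies
  $$
    \mu\left(S\cap(x+U)\right)\le\frac{|\langle S\rangle\cap U|}{|U_j|}\cdot\frac{K|U_j|}{|\langle S\rangle|}=K2^{-d}.
  $$
  So the image $\overline{Y}_i$ of $Y_i$ in $V/U\cong\F_2^d$ has density at most $K^2$.

  \emph{Step 3: conditioning on the sum.} Choose an integer $D=D(\eps)$ with $K^{2d}4^t\le2^{Dd}$ for large $t$. Put $p=10(D+2)$ and choose $L>2p$ with $Q_{L-2p}\le Q+\eta$. Let $A$ have the rows $\overline{Y}_1,\dots,\overline{Y}_L$, and let $B$ have the rows $\overline{Y}_{L+1},\dots,\overline{Y}_d$. For $w\in V$ consider, within the cell, the independent events
  $$
    \mathcal{A}_w=\{Y_0+\dots+Y_L=w\},\qquad
    \mathcal{B}_w=\{Y_{L+1}+\dots+Y_d=v+w,\ \operatorname{rank}B=d-L\}.
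  $$
  The events $\mathcal{A}_w\cap\mathcal{B}_w$ are disjoint, are contained in $\cZ_L$, and cover the part of $\cZ_0$ in the cell. On each of them $\overline{Y}_0$ is the sum of the other $\overline{Y}_i$. Identifying the forms that vanish on $U$ with $\F_2^d$, we therefore have $X^\perp=\ker A\cap\ker B$.

  Discard those $w$ for which $\mathcal{A}_w$ or $\mathcal{B}_w$ has probability less than $4^{-t}$ within the cell. The events $\mathcal{A}_w$ are disjoint and so are the events $\mathcal{B}_w$. Hence the discarded intersections make up a proportion at most $2\cdot4^{-t}$ of the cell. Conditionally on any other $\mathcal{A}_w\cap\mathcal{B}_w$, the matrices $A$ and $B$ are independent and have density at most $K^{2d}4^t\le2^{Dd}$. We apply Lemma~\ref{lemma_matrix} with the forms in $\Lambda$ that vanish on $U$. Summing over all $w$ and all cells, and using (\ref{eq_good}), we obtain
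  $$
    F(\mu)\le(Q+\eta)\,\PP\left(\cZ_L\text{ and }X^\perp\cap\Lambda=\emptyset\right)+o(1)\,\PP(\cZ_L)+o(2^{-t}).
  $$
  Finally, $\PP(\cZ_L)=O(2^{-t})$ by Corollary~\ref{cor_crude}.
\end{proof}

\section{Asymptotics for the maximum number of minimal codewords}

The two preceding sections combine to give the upper bound.

\begin{proposition}
  \label{prop_upper}
  Every $\eps$-diffuse measure $\mu$ satisfies
  $$
    2^tF(\mu)\le Q\cdot\min\Big\{\kappa_t,\ \sum_{\chi\in V^*}\hm(\chi)^{t+1}\Big\}+o(1).
  $$
\end{proposition}
\begin{proof}
  The sum over $\chi$ equals $2^t\,\PP(\cZ)\ge0$. Fix $0<\eta<1/2$ and take $L$ from Proposition~\ref{prop_bases}. If $2^tF(\mu)\ge\eta$, then take $\Lambda$ from Proposition~\ref{prop_sums}. For large $t$ we have $|\Lambda|\le t$, and the two propositions give
  $$
    2^tF(\mu)\le(Q+\eta)\min\left\{\frac{\kappa_t+\eta}{1-\eta},\ 2^t\,\PP(\cZ)\right\}+o(1).
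  $$
  Since $\eta$ can be taken arbitrarily small, the claim follows.
\end{proof}

For the lower bound we count the projective bases of codes whose nonzero dual weights, with at most one exception, are close to $n/2$.

\begin{proposition}
  \label{prop_lower}
  Fix $c>0$. Suppose that there is a nonzero form $\chi^*$ with $\hm(\chi^*)\le1/2$ such that $|\hm(\chi)|\le2^{-ct}$ for all $\chi\notin\{0,\chi^*\}$. Then
  $$
    2^tF(\mu)=Q\left(1+\hm(\chi^*)^{t+1}\right)+o(1).
  $$
\end{proposition}
\begin{proof}
  Put $b=\hm(\chi^*)$ and fix an integer $L>2/c$. Let $U$ be the span and $v$ the sum of the first $t-L$ samples, and call the other samples $Y_0,\dots,Y_L$. By Fourier inversion, a subspace of codimension $i$ has mass at most $2^{1-i}+2^{-ct}$. Also $\beta(\chi^*)\ge1/4$. So, outside an event of probability at most $2^{1-L}+o(1)$, we have $\dim V/U=L$ and $\chi^*\notin U^\perp$. The sum $Y_0+\dots+Y_L$ takes each value with probability at most $2^{-t}\sum_\chi|\hm(\chi)|^{L+1}\le3\cdot2^{-t}$. Hence the excluded event contributes at most $6\cdot2^{-L}+o(1)$ to $2^tF(\mu)$.

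  Fix any other outcome of the first $t-L$ samples. Then $X$ is a projective base iff $\sum_iY_i=v$ and the images of the $Y_i$ form one of the $Q_L2^{L^2}$ ordered projective bases $(z_0,\dots,z_L)$ of $V/U$. For a given base this has probability
  $$
    2^{-t-L(L+1)}\sum_{\chi\in V^*}\ \sum_{\psi_0,\dots,\psi_L\in U^\perp}(-1)^{\chi(v)+\sum_i\psi_i(z_i)}\prod_{i=0}^L\hm(\chi+\psi_i).
  $$
  In the double sum, the terms with $\chi\notin U^\perp+\langle\chi^*\rangle$ contribute $O(2^{t-c(L+1)t})=o(1)$. There are $O(1)$ other terms. Each is $o(1)$ unless all $\chi+\psi_i$ equal $0$ or all equal $\chi^*$. In these two cases the $\psi_i$ coincide. Since $\sum_iz_i=0$ and $v\in U$, such terms add up to $2^L(1+(-1)^{\chi^*(v)}b^{L+1})$. So the conditional probability that $X$ is a projective base is
  $$
    2^{-t}\left(Q_L\big(1+(-1)^{\chi^*(v)}b^{L+1}\big)+o(1)\right).
  $$
  As $\EE(-1)^{\chi^*(v)}=b^{t-L}$, we get $|2^tF(\mu)-Q_L(1+b^{t+1})|\le10\cdot2^{-L}+o(1)$. Since $L$ can be taken arbitrarily large, the claim follows.
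\end{proof}

We can now prove the main result.

\begin{theorem}
  \label{thm_main}
  Fix $0<\eps<1$. As $t\to\infty$, uniformly for $2^{\eps t}\le n<2^t$, we have
  $$
    M_2(n,n-t,3)=(Q+o(1))\,2^{-t}\binom{n}{t+1}\cdot
    \begin{cases}
      1&\text{if $t$ is even,}\\
      2&\text{if $t$ is odd and $n\le2^{t-1}$,}\\
      1+(2^t/n-1)^{t+1}&\text{if $t$ is odd and $n>2^{t-1}$.}
    \end{cases}
  $$
\end{theorem}
\begin{proof}
  In the first two cases the upper bound follows from Lemma~\ref{lemma_reduction} and Proposition~\ref{prop_upper}. In the third case put $\theta=2^t/n-1\in(0,1)$. The columns are distinct and miss $2^t-n$ vectors, so $|\hm(\chi)|\le\theta$ for $\chi\ne0$. Parseval's identity gives $\sum_{\chi\ne0}\hm(\chi)^2=\theta$. Hence
  $$
    \sum_\chi\hm(\chi)^{t+1}\le1+\theta^t\le1+\theta^{t+1}+1/t,
  $$
  and the same two results apply.

  For the lower bound fix a nonzero form $\chi^*$ and let $H=\{x\in V:\chi^*(x)=1\}$. We choose a random set $E$ of $n$ columns. In the first case $E$ is a uniform $n$-subset of $V\setminus\{0\}$, and in the second case a uniform $n$-subset of $H$. In the third case $E$ is the union of $H$ and a uniform $(n-2^{t-1})$-subset of $\ker\chi^*\setminus\{0\}$.

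  For $\chi\notin\{0,\chi^*\}$ the sum $\sum_{x\in E}(-1)^{\chi(x)}$ has expectation in $[-1,0]$. In the first case this also holds for $\chi^*$. By Hoeffding's inequality and a union bound, some choice of $E$ satisfies $|\hm(\chi)|=O(\sqrt{t/n})\le2^{-\eps t/3}$ for all these forms. The value of $\hm(\chi^*)$ in the three cases is $o(1)$, $-1$, and $-\theta$. No nonzero form vanishes on $E$, so $E$ defines an $[n,n-t]$ code of minimum distance at least $3$. Proposition~\ref{prop_lower} and Lemma~\ref{lemma_reduction} complete the proof.
\end{proof}

If repeated columns are allowed, then no upper bound on the length is needed.

\begin{theorem}
  \label{thm_diffuse}
  Fix $0<\eps<1$. As $t\to\infty$, uniformly for $n\ge2^{\eps t}$, the maximum of $M(C)$ over all $\eps$-diffuse $[n,n-t]$ codes is
  $$
    (\kappa_tQ+o(1))\,2^{-t}\binom{n}{t+1}.
  $$
\end{theorem}
\begin{proof}
  The upper bound follows from Lemma~\ref{lemma_reduction} and Proposition~\ref{prop_upper}. Let $\Omega=V\setminus\{0\}$ for even $t$ and $\Omega=H$ for odd $t$, with $H$ as in the previous proof. Take $\lfloor n/|\Omega|\rfloor$ copies of $\Omega$, and complete them to $n$ columns by a uniform subset of $\Omega$. Each column occurs at most $\max\{1,2n/|\Omega|\}$ times, which is at most $2^{-\eps t}n$ for large $t$. As before, some choice has $|\hm(\chi)|=O(\sqrt{t/n}+2^{-t})$ for all nonzero $\chi$, except that $\hm(\chi^*)=-1$ for odd $t$. Apply Proposition~\ref{prop_lower} and Lemma~\ref{lemma_reduction}.
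\end{proof}

For a fixed column measure $\mu$ and $t\ge2$, the number $F(\mu)/(t+1)!$ is the coefficient of $n^{t+1}$ in $M(C)$. This is the quantity to be maximized in \cite{dCK}. We have shown that its maximum over the $\eps$-diffuse measures is $(\kappa_tQ+o(1))\,2^{-t}/(t+1)!$. By Proposition~\ref{prop_lower}, this value is attained asymptotically by repeating the columns of a Hamming code for even $t$, and of an extended Hamming code for odd $t$.

There are also classical codes of larger minimum distance that attain the value in Theorem~\ref{thm_main}.

\begin{corollary}
  \label{cor_bch}
  Fix $e\ge1$, and let $C$ be the narrow-sense primitive BCH code of length $n=2^u-1$ and designed distance $2e+1$. As $u\to\infty$,
  $$
    M(C)=(Q+o(1))\,2^{-eu}\binom{n}{eu+1}.
  $$
  If $eu$ is even, then both $C$ and its extension by a parity bit have asymptotically the maximum number of minimal codewords among the codes of their length and dimension with minimum distance at least $3$.
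\end{corollary}
\begin{proof}
  For large $u$ the redundancy of $C$ is $eu$. By the Carlitz--Uchiyama bound, its nonzero dual weights differ from $2^{u-1}$ by at most $(e-1)2^{u/2}$; see \cite[Chapter~9]{MS} for both facts. The extended code has redundancy $eu+1$ and length $2^u\le 2^{eu}$. Its nonzero dual weights satisfy the same estimate, except for that of the all-one word. So Proposition~\ref{prop_lower} applies with $\hm(\chi^*)=o(1)$ for $C$ and with $\hm(\chi^*)=-1$ for its extension. Now use Lemma~\ref{lemma_reduction} and Theorem~\ref{thm_main}.
\end{proof}

Our proof needs exponentially small point masses, both in Lemma~\ref{lemma_first_moment} and in Lemma~\ref{lemma_dense}. We expect that the conclusion does not, but we have not been able to prove this.

\begin{conjecture}
  If $t\to\infty$ and $n/t^2\to\infty$, then $M_2(n,n-t)=(\kappa_tQ+o(1))\,2^{-t}\binom{n}{t+1}$.
\end{conjecture}

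\section{Exact values for the parameters of extended Hamming codes}

The extended Hamming code of redundancy $t$ has length $n=2^{t-1}$, and its columns form an affine hyperplane $H=\{x\in V:\chi^*(x)=1\}$. All circuits in $H$ have even size. For even $j\ge4$, any $j-1$ linearly independent vectors of $H$ are completed to a circuit in $H$ by their sum. This gives the well-known count of the minimal codewords of this code that appears below, cf.\ \cite{BM}. For even $t$ none of them has weight $t+1$, so for large even $t$ the code is far from optimal by Lemma~\ref{lemma_reduction}. For odd $t$ the situation is the opposite.

\begin{theorem}
  \label{thm_exact}
  Let $t$ be odd and sufficiently large, and let $n=2^{t-1}$. Then
  $$
    M_2(n,n-t,3)=\sum_{\substack{4\le j\le t+1\\ j\text{ even}}}\frac{n}{j!}\prod_{i=0}^{j-3}\left(n-2^i\right).
  $$
  Up to equivalence, the extended Hamming code is the only $[n,n-t]$ code of minimum distance at least $3$ that attains this value.
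\end{theorem}
\begin{proof}
  Let $E$ be the set of columns of an optimal code and $\mu$ its column measure. By Theorem~\ref{thm_main} and Lemma~\ref{lemma_reduction} we have $2^tF(\mu)=2Q+o(1)$. Proposition~\ref{prop_upper} gives $\sum_{\chi\ne0}\hm(\chi)^{t+1}\ge1-o(1)$, while $\sum_{\chi\ne0}\hm(\chi)^2=1$ by Parseval's identity. So some nonzero form $\chi^*$ has $|\hm(\chi^*)|^{t-1}\ge1-o(1)$, that is, $|\hm(\chi^*)|=1-o(1/t)$. If $\hm(\chi^*)$ were positive, then $2t$ samples would span $V$ with probability $o(1)$, contradicting Corollary~\ref{cor_crude}. Hence $H=\{x:\chi^*(x)=1\}$ satisfies
  $$
    r=|E\setminus H|=|H\setminus E|=o(n/t).
  $$
  Suppose that $r\ge1$. We compare the circuits of $E$ and $H$, and put $N=\binom{n}{t-1}/t$.

  By Proposition~\ref{prop_lower} and Lemma~\ref{lemma_reduction}, the set $H$ contains $(Q+o(1))\,n^{-1}\binom{n}{t+1}$ projective bases. The stabilizer of $H$ in $\operatorname{GL}(V)$ is doubly transitive on $H$. By inclusion--exclusion, the number of these projective bases that meet $H\setminus E$ is at least
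  $$
    \left(r\,\frac{t+1}{n}-\binom r2\frac{(t+1)t}{n(n-1)}\right)\frac{Q+o(1)}{n}\binom{n}{t+1}=(Q+o(1))\,rN.
  $$

  We now bound the number of circuits of $E$ that meet $E\setminus H$. Each element of a circuit is the sum of the others. So a given vector lies in at most $\binom{n}{j-2}/(j-1)$ circuits of $E$ of size $j$, and hence in $O(Nt/n)$ circuits of size at most $t$. A circuit has an even number of elements in $H$. Since $t+1$ is even, a circuit of size $t+1$ that meets $E\setminus H$ does so at least twice. Two given vectors lie in at most $\binom{n}{t-2}/(t-1)=O(Nt/n)$ such circuits. In total, $O(r^2Nt/n)=o(rN)$ circuits of $E$ meet $E\setminus H$.

  So $E$ has fewer circuits than $H$ for large $t$, a contradiction. Thus $r=0$ and $E=H$.
\end{proof}

\end{document}
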